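\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Span}{span}
\newcommand{\sX}{{\mathsf X}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bB}{{\mathbb B}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\dc}{d_{\mathrm c}}
\newcommand{\ps}[1]{\langle #1\rangle}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{The Steady State of the Constant Step Stochastic Douglas-Rachford Algorithm at an Arbitrary Convex Kink}
\author{Claude}
\date{Autonomous unpublished manuscript}

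\begin{document}
\maketitle

\begin{abstract}
With a constant step, the iterates of the stochastic Douglas-Rachford algorithm converge in law to an invariant measure. We describe this measure in the small step regime, for arbitrary Lipschitz convex random functions with a coercive mean and a nondegenerate noise. No smoothness, curvature, uniqueness or strict complementarity is assumed. Across the kink of the objective, the error has the order of the step. Along the kink, its law is asymptotically the stationary law of a diffusion whose drift is an average over the transversal motion. We then give a necessary and sufficient geometric condition on the objective for this law to be the Langevin law of the reduced objective, whatever the sampling scheme. The condition holds for support vector machines regularized by the overlapping group lasso. When it fails, two sampling schemes with the same objective and the same noise covariance can select different distributions of solutions.
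\end{abstract}

\section{Introduction}

Let $\sX$ be a Euclidean space and $\xi$ a random variable with law $\mu$. Consider the problem
\begin{equation}\label{eq:pb}
\min_{x\in\sX}\ H(x):=F(x)+G(x),\qquad F(x)=\bE f(x,\xi),\quad G(x)=\bE g(x,\xi),
\end{equation}
where $f(\cdot,s)$ and $g(\cdot,s)$ are convex. Given a step $\gamma>0$ and i.i.d.\ copies $(\xi_n)$ of $\xi$, the stochastic version of the Douglas-Rachford algorithm \cite{LM} reads
\begin{align}
y_{n+1}&=\prox_{\gamma f(\cdot,\xi_{n+1})}(x_n),\nonumber\\
z_{n+1}&=\prox_{\gamma g(\cdot,\xi_{n+1})}(2y_{n+1}-x_n),\label{eq:dr}\\
x_{n+1}&=x_n+z_{n+1}-y_{n+1}.\nonumber
\end{align}
Salim, Bianchi and Hachem \cite{SBH}, building on \cite{BHS}, showed that for small $\gamma$ the iterates spend most of their time near $\arg\min H$. Their argument locates the cluster points of the invariant measures of the Markov chain $(x_n)$. It does not give the size of the error in each direction, the law of this error, or the solutions that the algorithm prefers. It also requires a smooth $f$, whereas their application, a hinge loss plus an overlapping group lasso, has two nonsmooth terms.

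These questions have been studied mostly for smooth problems. The Gaussian limit at scale $\sqrt\gamma$ is classical \cite{Pflug}. Non Gaussian limits at flat minima were predicted in \cite{CMM}, obtained under additional hypotheses in \cite{Wang}, and proved for a class of convex objectives in \cite{ZMM}. Diffusion along a smooth manifold of minimizers is treated in \cite{LWA}. The works \cite{ZHCX,ZX} allow a nondifferentiable mean field, but require it to be contractive, hence continuous. At a kink of $H$ the mean field jumps. A jump across a manifold is considered in \cite{Borkar}. For decreasing steps, asymptotic normality at a kink is known under an active manifold, strict complementarity and a second order condition \cite{DR,DDJ}.

The difficulty at a kink is the following. When the regularizer is sampled, the iterates need not settle on an active manifold. They cross it by jumps as large as their distance to it. This motion has no diffusion limit, and it can act on the other coordinates.

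This paper treats an arbitrary convex kink. Theorem~\ref{th:main} gives the law of the iterates along the kink, at all its scales at once. Theorem~\ref{th:iff} characterizes the objectives for which this law is always the one predicted by the Langevin equation, so that the noise matters only through its covariance. Theorem~\ref{th:tilt} exhibits other laws that arise in the remaining cases. To our knowledge, neither the general description nor the criterion was known.

Notations are set in Section~\ref{sec:not}. The results are stated in Section~\ref{sec:th} and proved in Section~\ref{sec:proof}. Section~\ref{sec:app} applies them to structured regularization.

\section{Notations}\label{sec:not}

We write $\bB$ for the closed unit ball, $\sigma_C$ for the support function of a set $C$, $H^*$ for the conjugate of $H$, $\|\cdot\|_2$ for the $L^2$ norm, and $a_\pm$ for the positive and negative parts of $a$. The letter $K$ denotes constants that do not depend on $\gamma$. The convex distance between two probability measures is $\dc(\rho,\rho')=\sup|\rho(O)-\rho'(O)|$, where $O$ ranges over the convex Borel sets. It is invariant under affine changes of coordinates.

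Let $H$ be convex, Lipschitz and coercive. After a translation, $H(0)=\min H=0$. Put $\cS=\arg\min H$ and $D=\partial H(0)=\{H^*=0\}$. The smallest face of $D$ containing the origin is
\[
C=\{c\in D:\ -tc\in D\text{ for some }t>0\}.
\]
It is the union of the origin and of the closed segments that contain $0$ in their relative interior and on which $H^*$ is affine. Hence it does not depend on which minimizer is placed at the origin. Set
\[
V=\Span C,\qquad U=V^\perp,\qquad d=\dim U,
\]
and let $Q$ and $P$ be the orthogonal projections onto $V$ and $U$. We have $C=D\cap V$ and $0\in\ri C$. Thus, for some $\kappa>0$,
\begin{equation}\label{eq:sharp}
H(x)\ge\sigma_C(x)\ge\kappa\|Qx\|,\qquad x\in\sX .
\end{equation}
The directions of $V$ cross the kink, those of $U$ run along it, and $\cS\subset U$. The \emph{reduced objective} is
\[
W(u)=\min_{v\in V}H(u+v),\qquad u\in U .
\]
We denote by $\hat u$ the least norm minimizer of $H$ on $u+V$. When $0\in\ri D$, $W$ is the $\mathcal U$-Lagrangian of \cite{LOS}.

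Let $L_t=\{u\in U:W(u)\le t\}$. By John's theorem, there are $o_\gamma\in U$ and a positive definite operator $R_\gamma$ on $U$ such that
\[
o_\gamma+R_\gamma\bB\subset L_\gamma\subset o_\gamma+d\,R_\gamma\bB .
\]
The smallest eigenvalue of $R_\gamma$ is denoted by $r_\gamma$.

\section{Main convergence theorems}\label{sec:th}

\begin{assumption}\label{a:lip}
The functions $f(\cdot,s)$ and $g(\cdot,s)$ are convex and $M(s)$-Lipschitz, with $M\in L^2(\mu)$. The functions $f(x,\cdot)$ and $g(x,\cdot)$ are measurable and $\mu$-integrable.
\end{assumption}

\begin{assumption}\label{a:coer}
The function $H$ is coercive, and $d\ge1$.
\end{assumption}

We normalize $H$ as in Section~\ref{sec:not} and take $f(0,s)=g(0,s)=0$. Since $0\in\partial H(0)$, there are measurable selections $\alpha_1(s)\in\partial f(0,s)$ and $\alpha_2(s)\in\partial g(0,s)$ such that $\varphi=\alpha_1+\alpha_2$ has mean zero. By Lemma~\ref{l:face} below, $P\varphi$ does not depend on their choice.

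\begin{assumption}\label{a:noise}
The covariance $\Sigma$ of $P\varphi(\xi)$ is positive definite on $U$.
\end{assumption}

A triple $(f,g,\mu)$ satisfying these assumptions is called a \emph{model} of $H$. Write \eqref{eq:dr} as $x_{n+1}=x_n-\gamma w(x_n,\xi_{n+1})$, and let $I_\gamma$ be the set of invariant probability measures of this chain. For $p\in U$, the \emph{frozen chain} on $p+V$ is
\[
x'_{n+1}=x'_n-\gamma\,Qw(x'_n,\xi_{n+1}).
\]
Let $\pi_p$ be its limit law when it starts at $p$, and define the \emph{averaged drift}
\[
A_\gamma(p)=\iint Pw(x,s)\,\mu(ds)\,\pi_p(dx).
\]
We shall see that $A_\gamma$ is well defined, bounded, monotone and Lipschitz. Let $B$ be a standard Brownian motion on $U$. For a vector field $b$ on $U$, denote by $\rho_\gamma[b]$ the invariant law of
\begin{equation}\label{eq:sde}
dY_t=-b(Y_t)\,dt+\sqrt\gamma\,\Sigma^{1/2}dB_t .
\end{equation}

\begin{theorem}\label{th:main}
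Let Assumptions~\ref{a:lip}--\ref{a:noise} hold. For every $\gamma>0$ and every initial law, the law of $x_n$ converges weakly to an element of $I_\gamma$. Choose any $\pi^\gamma\in I_\gamma$, and let $x\sim\pi^\gamma$ and $Y\sim\rho_\gamma[A_\gamma]$. As $\gamma\to0$:
\begin{enumerate}
\item[(a)] $\bE\|Qx\|=O(\gamma)$ and $\dc\big(\mathrm{law}(Px),\rho_\gamma[A_\gamma]\big)\to0$.
\item[(b)] The Wasserstein-1 distance between the laws of $R_\gamma^{-1}Px$ and $R_\gamma^{-1}Y$ tends to zero. These laws are tight, and their cluster points have densities on $U$. Moreover, $r_\gamma/\gamma\to\infty$.
\item[(c)] Every cluster point of $(\pi^\gamma)$ is carried by $\cS$ and is absolutely continuous with respect to the Lebesgue measure on the affine hull of $\cS$.
\end{enumerate}
\end{theorem}

Thus the iterates spread over the sublevel set $L_\gamma$ in every direction of $U$, however unequal its axes are.

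One expects that $A_\gamma$ can be replaced by $\nabla W$, which we define everywhere as the least norm subgradient. We call $\rho_\gamma[\nabla W]$ the \emph{Langevin law}. It depends only on $H$, $\Sigma$ and $\gamma$. If $\Sigma=\sigma^2I$, its density is proportional to $\exp(-2W/(\gamma\sigma^2))$. The next definition gives the exact range of validity of this replacement.

\begin{definition}
The function $H$ is \emph{conic} if, for every $v\in V$ and for $u$ uniformly distributed on $L_t$,
\begin{equation}\label{eq:conic}
\frac{H(\hat u+tv)-H(\hat u)}{t}\xrightarrow[t\to0]{}\sigma_C(v)\quad\text{in probability}.
\end{equation}
\end{definition}

\begin{theorem}\label{th:iff}
Let $H$ be convex, Lipschitz and coercive, with $d\ge1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $H$ is conic.
\item[(ii)] For every model of $H$ and every choice of $\pi^\gamma\in I_\gamma$, the variable $x\sim\pi^\gamma$ satisfies
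\[
\dc\big(\mathrm{law}(Px),\rho_\gamma[\nabla W]\big)\xrightarrow[\gamma\to0]{}0 .
\]
\end{enumerate}
In this case, Theorem~\ref{th:main}(b) also holds with $Y\sim\rho_\gamma[\nabla W]$.
\end{theorem}

For $c\in\ri C$, and for a centered and finitely supported probability measure $\nu$ on $\ri C$, put
\[
W_c(u)=\min_{v\in V}\big(H(u+v)-\ps{c,v}\big),\qquad W_\nu=\int W_c\,\nu(dc).
\]
Let $\cG_\gamma(W)$ be the law on $U$ with density proportional to $e^{-2W/\gamma}$.

\begin{theorem}\label{th:tilt}
Let $H$ be as in Theorem~\ref{th:iff}. For every such $\nu$ there are models of $H$, indexed by $\eta\in(0,1)$ and all having $F=0$, $G=H$ and $\Sigma=I$, for which
\[
\lim_{\eta\to0}\ \limsup_{\gamma\to0}\ \sup_{\pi\in I_\gamma}\ \dc\big(\pi\circ P^{-1},\cG_\gamma(W_\nu)\big)=0 .
\]
\end{theorem}

Condition \eqref{eq:conic} says that the kink is not rounded off at typical points of $L_t$. It is vacuous if $V=\{0\}$. It fails for a function equal to $\max(|v|,u^2)$ near the origin. There $W(u)=u^2$ is exactly quadratic, and yet the Gaussian prediction is wrong for some models.

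Assumption~\ref{a:lip} covers the hinge, logistic, Huber and quantile losses, and all norms. Unlike the assumptions of \cite{SBH}, it excludes infinite values and quadratic growth. The case $d=0$ is left aside because the whole error is then $O(\gamma)$, by \eqref{eq:sharp} and Lemma~\ref{l:stat}. The theorems give no rate of convergence, and they bound the component $Qx$ without identifying its law.

\section{Convergence proofs}\label{sec:proof}

The proof of Theorem~\ref{th:main} has three steps. Stationarity first forces the noise along $U$ to be close to $P\varphi$. Firm nonexpansiveness then yields an averaging inequality that requires no mixing of the frozen chain. Finally, the chain is coupled with the diffusion one scale after the other. The general scheme is that of averaging \cite{Khas}. Gaussian couplings by blocks are also used in \cite{ZX}, and the coupling of diffusions through a function of their distance is classical \cite{ChenLi}. For the measurability of selections and of infima we refer to \cite[Ch.~14]{RW}.

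Write $h_1=f$, $h_2=g$ and $h=h_1+h_2$. Put $\Lambda=2\bE M(\xi)$, which is a Lipschitz constant of $H$ and $W$. We often omit the argument $s$. We use repeatedly that if $x_0$ and $x_1$ have the same law and $\psi(x_1)-\psi(x_0)$ is integrable, then its mean is zero.

\subsection{Geometry of the kink}

\begin{lemma}\label{l:geo}
We have
\begin{equation}\label{eq:john}
\|R_\gamma^{-1}u\|\le2d\max(1,W(u)/\gamma),\qquad \vol L_{t\gamma}\le t^d\vol L_\gamma\quad(t\ge1).
\end{equation}
Moreover $r_\gamma/\gamma\to\infty$. If $u$ is uniform on $L_t$, then $\dist(u,\partial L_t)/t\to\infty$ in probability as $t\to0$.
\end{lemma}

\begin{proof}
Since $0\in L_\gamma$, we have $L_\gamma\subset2dR_\gamma\bB$. Convexity gives $L_{t\gamma}\subset tL_\gamma$ for $t\ge1$, and \eqref{eq:john} follows.

Suppose that $r_\gamma\le K\gamma$ along a sequence, and let $e\in U$ be a cluster point of the associated unit eigenvectors. Then \eqref{eq:john} gives $|\ps{e,x}|\le2dK\,W(Px)\le2dK\,H(x)$. Hence $\pm e/(2dK)\in D$, so that $e\in V$. This is a contradiction.

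Finally, for fixed $\varrho$, the points of $o_t+(1-\varrho t/r_t)(L_t-o_t)$ lie at distance at least $\varrho t$ from $\partial L_t$. The relative volume of this set tends to one.
\end{proof}

Let $C_i(s)=\partial h_i(0,s)\cap(\alpha_i(s)+V)$. The next lemma is related to the strong convergence of selections whose means approach an extreme point \cite{Visintin}.

\begin{lemma}\label{l:face}
Let $(\xi,\psi_1,\psi_2)$ run through a sequence of random variables with $\xi\sim\mu$ and $\|\psi_i\|\le M(\xi)$. Assume that
\[
\bE\big[h_1^*(\psi_1,\xi)+h_2^*(\psi_2,\xi)\big]\to0,\qquad \dist\big(\bE[\psi_1+\psi_2],C\big)\to0 .
\]
Then $\bE\dist(\psi_i,C_i(\xi))^2\to0$. In particular, $\|P(\psi_1+\psi_2-\varphi(\xi))\|_2\to0$.
\end{lemma}

\begin{proof}
The function $h_i^*(\cdot,s)$ is nonnegative and lower semicontinuous, and it vanishes exactly on $\partial h_i(0,s)$. By compactness, it has a positive infimum on the points of $M(s)\bB$ at any given positive distance or more from that set. Since the law of $\xi$ is fixed, $\dist(\psi_i,\partial h_i(0,\xi))$ tends to zero in probability, hence in $L^2$. After a projection, we may assume that $\psi_i\in\partial h_i(0,\xi)$.

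For an event $E$ and an index $i$, put $c'=\bE[(\psi_i-\alpha_i)1_E]$ and $c''=\bE[\psi_1+\psi_2]-c'$. Each is the mean of a sum of two selections of the subdifferentials at $0$, so each belongs to $D$. Their midpoint approaches $C/2\subset C$. Since $C$ is a face of $D$, every cluster point of $c'$ lies in $C\subset V$. Taking $E=\{\ps{\psi_i-\alpha_i,e}>0\}$ with $e\in U$ shows that $P(\psi_i-\alpha_i)\to0$ in $L^1$.

The function $\|P(\cdot-\alpha_i(s))\|$ vanishes on the compact set $\partial h_i(0,s)$ exactly at the points of $C_i(s)$. The compactness argument above concludes the proof.
\end{proof}

\subsection{Stationary estimates and the averaged drift}

Let $y_1$ and $y_2$ be the two proximal points computed by \eqref{eq:dr} from $(x,s)$. Then $w=a_1+a_2$ with $a_i\in\partial h_i(y_i,s)$, $y_1=x-\gamma a_1$ and $y_2=x-2\gamma a_1-\gamma a_2$. Hence $\|y_i-x\|\le3\gamma M$. The affine function
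\[
\ell(p)=\sum_{i=1}^2\big(h_i(y_i)+\ps{a_i,p-y_i}\big)
\]
has slope $w$, and it satisfies
\begin{equation}\label{eq:ell}
\ell\le h,\qquad \ell(x)\ge h(x)-12\gamma M^2,\qquad -\ell(0)=h_1^*(a_1)+h_2^*(a_2).
\end{equation}
In particular,
\begin{equation}\label{eq:step}
\ps{w,x-p}\ge h(x)-h(p)-12\gamma M^2 .
\end{equation}
The Douglas-Rachford map is firmly nonexpansive \cite{LM}. That is, for $w=w(x,s)$ and $w'=w(x',s)$,
\begin{equation}\label{eq:firm}
\ps{w-w',x-x'}\ge\gamma\|w-w'\|^2 .
\end{equation}
It follows that the map defining a frozen chain is firmly nonexpansive too.

\begin{lemma}\label{l:stat}
Consider either the chain \eqref{eq:dr}, with $H_0=0$, or the frozen chain on $p+V$, with $H_0=W(p)$. From any initial law, it converges in law to an invariant measure. Under the invariant measures, the variables $J=(H(x)-H_0)/\gamma$ are uniformly integrable, uniformly in $\gamma$ and $p$.
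\end{lemma}

\begin{proof}
Let $x^+$ be the successor of $x$. For every $q$ in the state space, \eqref{eq:step} gives
\begin{equation}\label{eq:lyap}
\|x^+-q\|^2\le\|x-q\|^2-2\gamma(h(x)-h(q))+28\gamma^2M^2 .
\end{equation}
Take for $q$ a minimizer of $H$ on the state space. The chain is Feller and $H$ is coercive, so the usual Lyapunov argument shows that invariant measures exist and satisfy $\bE J\le14\,\bE M^2$. In particular they have a first moment. By \cite[Th.~2.9]{HLS}, i.i.d.\ iterations of firmly nonexpansive maps of a Euclidean space converge in law to an invariant measure as soon as one exists.

Next, let $q$ be the projection of $x$ onto the subset $\{H\le H_0+t\gamma\}$ of the state space. If $J+2\Lambda M\le t$, both $x$ and $x^+$ lie in this subset. By \eqref{eq:lyap}, the increment of the squared distance to the subset is therefore at most
\[
-2\gamma(h(x)-h(q))+28\gamma^2M^2\,1_{\{J+2\Lambda M>t\}} .
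\]
Its mean is zero, and $H(x)-H(q)=\gamma(J-t)_+$. Thus $\bE(J-t)_+\le14\,\bE[M^21_{\{J+2\Lambda M>t\}}]$. The event on the right has probability at most $K/t$, so this bound tends to zero uniformly as $t\to\infty$.
\end{proof}

Let $(x_k)$ and $(x'_k)$ be two chains, frozen or not, driven by the same $(\xi_k)$. Put $w_k=w(x_{k-1},\xi_k)$, $w'_k=w(x'_{k-1},\xi_k)$ and $\delta_k=Q(x_k-x'_k)$. Expanding $\|\delta_k\|^2$ gives
\[
\ps{Q(w_k-w'_k),\delta_{k-1}}=\frac{\|\delta_{k-1}\|^2-\|\delta_k\|^2}{2\gamma}+\frac\gamma2\|Q(w_k-w'_k)\|^2 .
\]
We subtract this from \eqref{eq:firm} and sum over $k$. Since $\|\delta_0\|^2-\|\delta_m\|^2\le2\|\delta_0\|\,\|\delta_m-\delta_0\|$, we obtain the averaging inequality
\begin{multline}\label{eq:avg}
\frac1m\sum_{k=1}^m\bE\Big[\ps{P(w_k-w'_k),x_{k-1}-x'_{k-1}}-\gamma\|P(w_k-w'_k)\|^2\ \Big|\ x_0,x'_0\Big]\\
\ge-\min\Big(\frac{\|\delta_0\|^2}{2\gamma m},\ 2\Lambda\|\delta_0\|\Big).
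\end{multline}

Apply it to two stationary frozen chains, on $p+V$ and $p'+V$, and let $m\to\infty$. This gives
\[
\ps{A_\gamma(p)-A_\gamma(p'),p-p'}\ge\gamma\|A_\gamma(p)-A_\gamma(p')\|^2 .
\]
So $A_\gamma$ is monotone and Lipschitz. Clearly $\|A_\gamma\|\le\Lambda$. Taking $p=p'$ shows that any invariant law of the frozen chain could replace $\pi_p$ in the definition of $A_\gamma(p)$.

Let $\ell_p$ be the mean of $\ell$ when $x\sim\pi_p$ and $s\sim\mu$. Stationarity gives $\bE Qw=0$ and $\bE\ps{w,Qx}=\frac\gamma2\bE\|Qw\|^2$. Thus $\ell_p$ is an affine minorant of $H$ with slope $A_\gamma(p)\in U$, and therefore a minorant of $W$. Put $\varepsilon(p)=W(p)-\ell_p(p)$. Using $\ell(p)=\ell(x)-\ps{w,Qx}$ and \eqref{eq:ell}, we get
\begin{equation}\label{eq:eps}
W(p')\ge W(p)+\ps{A_\gamma(p),p'-p}-\varepsilon(p),\qquad 0\le\varepsilon(p)\le14\gamma\,\bE M^2 .
\end{equation}

\subsection{The diffusions}

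In this subsection and the next, we only use that $W$ is convex, Lipschitz and coercive, that $W(0)=\min W=0$, and that $r_\gamma/\gamma\to\infty$. We write $R=R_\gamma$.

A family of uniformly bounded Borel fields $b=b_\gamma$ is \emph{admissible} if
\[
W(p')\ge W(p)+\ps{b(p),p'-p}-K\gamma\qquad\text{for all }p,p'\in U .
\]
Both $A_\gamma$ and $\nabla W$ are admissible. Equation \eqref{eq:sde} then has a constant nondegenerate diffusion matrix and a bounded drift, with $\ps{b(u),u}\ge W(u)-K\gamma$. Hence it has a unique invariant law, all of whose moments are finite \cite{BKRS}. For $Y\sim\rho_\gamma[b]$, and for $\psi$ of class $C^2$ with a bounded Hessian,
\begin{equation}\label{eq:FP}
\bE\ps{b(Y),\nabla\psi(Y)}=\tfrac\gamma2\,\bE\tr\big(\Sigma\nabla^2\psi(Y)\big).
\end{equation}
In particular, $\bE b(Y)=0$ and $\bE\ps{b(Y),Y}=\frac\gamma2\tr\Sigma$.

\begin{lemma}\label{l:diff}
Let $b$ be admissible and $Y\sim\rho_\gamma[b]$. Then $W(Y)/\gamma$ is uniformly integrable, $\bE\|Rb(Y)\|\le K\gamma$, and for every Borel set $O\subset U$,
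\begin{equation}\label{eq:abp}
\bP(Y\in O)\le K\big(\vol O/\vol L_\gamma\big)^{1/d}.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:FP} to mollifications of $\frac12\dist(\cdot,L_{t\gamma})^2$. The Hessian of this function lies between $0$ and $I$, and it vanishes on $\{W<t\gamma\}$. By admissibility,
\[
\bE(W(Y)/\gamma-t)_+\le K\,\bP(W(Y)/\gamma\ge t).
\]
The case $t=0$ bounds the mean. Uniform integrability then follows from Markov's inequality.

Admissibility also gives
\begin{equation}\label{eq:supp}
\bE\sup_{p\in L_\gamma}\ps{b(Y),p}\le\bE\ps{b(Y),Y}+K\gamma\le K\gamma .
\end{equation}
The supremum is at least $\ps{b(Y),o_\gamma}+\|Rb(Y)\|$, and $\bE b(Y)=0$. This proves the second claim.

Inequality \eqref{eq:abp} is an estimate of Aleksandrov-Krylov type \cite{Krylov}. It suffices to prove it for $O$ bounded and open. By the theorems of Brenier and McCann \cite{McCann}, there is a convex function $\vartheta$ on $U$ with $\partial\vartheta\subset L_\gamma$, whose Alexandrov Hessian has determinant $\vol L_\gamma/\vol O$ almost everywhere on $O$. The distributional Hessian dominates the Alexandrov Hessian. So the arithmetic-geometric mean inequality gives, in the sense of measures,
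\[
\tr(\Sigma\nabla^2\vartheta)\ge d\,\big(\det\Sigma\cdot\vol L_\gamma/\vol O\big)^{1/d}\,1_O .
\]
Apply \eqref{eq:FP} to mollifications of $\vartheta$. Their gradients lie in $L_\gamma$, so the left side of \eqref{eq:FP} is at most $K\gamma$ by \eqref{eq:supp}. Fatou's lemma gives \eqref{eq:abp}.
\end{proof}

Two consequences will be used. First, by \eqref{eq:john} and \eqref{eq:abp}, the variables $R^{-1}Y$ are uniformly integrable, and their limit laws have densities. Second, for Borel sets $O_\gamma\subset U$,
\begin{equation}\label{eq:transfer}
\frac{\vol(O_\gamma\cap L_{t\gamma})}{\vol L_{t\gamma}}\to0\ \text{ for every }t\ge1\quad\Longrightarrow\quad\bP(Y\in O_\gamma)\to0 .
\end{equation}

\subsection{A comparison principle}

Fix a sequence $\gamma\to0$ and integers $m=m_\gamma\ge1$ with $m^2\gamma/r_\gamma\to0$. A \emph{block chain} is, for each $\gamma$, a stationary Markov chain $(\zeta_k)$ in a Euclidean space, together with an observation $u_k=u(\zeta_k)\in U$, such that
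\[
u_1-u_0=-\gamma m\,\Gamma(\zeta_0)+\gamma\sqrt m\,(Z+N).
\]
Here $Z\sim\mathcal N(0,\Sigma)$ is independent of $\zeta_0$, $\bE[N\,|\,\zeta_0]=0$, and we require
\begin{equation}\label{eq:block}
m\|\Gamma\|_2+\|N\|_2\to0,\qquad \bE W(u_0)+\bE\|R\Gamma\|\le K\gamma .
\end{equation}

\begin{proposition}\label{p:comp}
Consider two block chains with the same $m$. Assume that, uniformly over the couplings of their stationary laws,
\begin{equation}\label{eq:mono}
\bE\,\ps{\Gamma-\Gamma',u-u'}_-=o(\gamma).
\end{equation}
Then there are couplings under which $R^{-1}(u-u')\to0$ in probability. If in addition $u'\sim\rho_\gamma[b]$ with $b$ admissible, then $\dc(\mathrm{law}(u),\mathrm{law}(u'))\to0$.
\end{proposition}

\begin{proof}
It suffices to argue along a subsequence on which all ratios of the ordered eigenvalues of $R$ converge in $[0,\infty]$. Sort the eigenvalues into groups of comparable size, each group being negligible with respect to the previous one. We match the coordinates one group at a time, starting with the largest.

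Let $r$ be the largest eigenvalue of the current group. Let $\Pi$ be the spectral projection of $R$ onto this group and the following ones. Put
\[
\Delta=\Pi(u-u')/r,\qquad \Theta=R^{-1}(I-\Pi)(u-u'),\qquad \tau=m\gamma^2/r^2\to0 .
\]
The induction hypothesis provides a coupling with $\Theta_0\to0$ in probability. It is void for the first group. We must find a coupling under which both $\Theta$ and $\Delta$ tend to zero. By \eqref{eq:john} and \eqref{eq:block}, $\bE\|\Delta\|\le K$ under every coupling.

Fix $\delta,T>0$ and run the two chains for $n=\lfloor T/\tau\rfloor$ steps. At each step take $Z'=Z$ if $\|\Delta\|\le\delta$, and take $Z'$ independent of $Z$ otherwise. Then draw the new states from their conditional laws given $(\zeta,Z)$ and $(\zeta',Z')$. Each chain keeps its transition kernel and remains stationary.

\emph{The matched coordinates stay matched.} Let $r_+$ be the smallest eigenvalue of the previous groups, so that $r/r_+\to0$. Over $n$ steps, the martingale part of $\Theta$ has $L^2$ norm at most $K\gamma\sqrt{mn}/r_+\le K\sqrt T\,r/r_+$. The total variation of its drift has mean at most
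\[
\gamma mn\,r_+^{-2}\,\bE\big(\|R\Gamma\|+\|R\Gamma'\|\big)\le KT\,r^2/r_+^2 .
\]
By Doob's inequality, there are numbers $\omega_\gamma\to0$ such that $\bP(\max_{k\le n}\|\Theta_k\|>\omega_\gamma)\to0$.

\emph{The current coordinates meet.} Let $\psi(\Delta)=-e^{-\lambda\|\Delta\|^2}$. Choose $\lambda$ so that $2\lambda\tr\Sigma-4\lambda^2\sigma_0\delta^2\le-1$, where $\sigma_0$ is the least eigenvalue of $\Sigma$. An increment of $\Delta$ equals $\sqrt\tau\,(\Pi(Z-Z')+E)$, where $\|E\|_2\to0$ by \eqref{eq:block}. The function $\psi$ has bounded second and third derivatives. Hence its first order Taylor remainder equals
\[
\tfrac\tau2\,\ps{\nabla^2\psi(\Delta)\,\Pi(Z-Z'),\Pi(Z-Z')}
\]
up to an error whose $L^1$ norm is at most $K\tau(\sqrt\tau+\|E\|_2+\|E\|_2^2)=o(\tau)$. By the choice of $\lambda$, the conditional mean of the displayed term is at most $-\tau e^{-\lambda\|\Delta\|^2}1_{\{\|\Delta\|>\delta\}}$. The conditional mean of the first order term is
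\[
-\frac{2\lambda\tau}{\gamma}\,e^{-\lambda\|\Delta\|^2}\Big(\ps{\Gamma-\Gamma',u-u'}-\ps{R(\Gamma-\Gamma'),\Theta}\Big).
\]
On the event $\|\Theta\|\le\omega_\gamma$, its positive part has mean $o(\tau)$, by \eqref{eq:mono} and \eqref{eq:block}. These bounds are uniform in the time index.

Sum the increments of $\psi$ until time $n$, or until $\|\Theta\|$ exceeds $\omega_\gamma$. Since $-1\le\psi\le0$, there is a deterministic $k<n$ such that
\[
\bE\big[e^{-\lambda\|\Delta_k\|^2}1_{\{\|\Delta_k\|>\delta\}}\big]\le1/T+o(1).
\]
Hence $\bP(\|\Delta_k\|>\delta)\le K/\varrho+e^{\lambda\varrho^2}(1/T+o(1))$ for every $\varrho>0$. Take $\varrho$ large and then $T$ large. A diagonal argument in $\delta$ completes the induction.

For the last claim, along a subsequence $R^{-1}u$ and $R^{-1}u'$ converge in law to the same limit, which has a density. Weak convergence to such a limit is uniform over convex sets \cite[Th.~4.2]{Rao}.
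\end{proof}

\paragraph{Diffusions as block chains.} Let $(Y_t)$ be a stationary solution of \eqref{eq:sde} with $\|b\|\le K$ and $\bE W(Y_0)+\bE\|Rb(Y_0)\|\le K\gamma$. This is the case when $b$ is admissible. Then $\|b(Y_0)\|_2^2\le K\gamma/r_\gamma$, so that $m\|b(Y_0)\|_2\to0$. Let $\bar b$ be the average of $b(Y_t)$ over $[0,\gamma m]$. The sequence $(Y_{k\gamma m})_k$ is a block chain, with $\Gamma=\bE[\bar b\,|\,Y_0]$ and $N=-\sqrt m(\bar b-\Gamma)$.

Moreover, it suffices to check \eqref{eq:mono} with $b(Y_0)$ in place of this $\Gamma$. Indeed, given a coupling, let $Y$ evolve with an independent Brownian motion. Apply the bound to $Y_t$ and average over $t\le\gamma m$. Since $\|Y_t-Y_0\|_2\le K\gamma m$ and both drifts are $o(1/m)$ in $L^2$, replacing the position $Y_t$ by $Y_0$ costs $o(\gamma)$.

\subsection{Proof of Theorem~\ref{th:main}}

The convergence in law and the bound on $Qx$ follow from Lemma~\ref{l:stat} and \eqref{eq:sharp}. Let $(x_k)$ be stationary with law $\pi^\gamma$, and put $u_k=Px_k$.

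\emph{The noise.} Stationarity gives $\bE w=0$ and $\bE\ps{w,x}=\frac\gamma2\bE\|w\|^2$. By \eqref{eq:ell},
\[
\bE[h_1^*(a_1)+h_2^*(a_2)]=\bE[\ps{w,x}-\ell(x)]\le K\gamma .
\]
Lemma~\ref{l:face} gives $\beta:=\|P(w-\varphi)\|_2\to0$.

Now let $Y\sim\rho_\gamma[A_\gamma]$, let $x'\sim\pi_Y$ given $Y$, and let $w'=w(x',\xi)=a_1'+a_2'$ with $\xi$ independent. Then $\bE w'=\bE A_\gamma(Y)=0$, and by \eqref{eq:eps},
\[
\bE[h_1^*(a'_1)+h_2^*(a'_2)]=\bE[\ps{A_\gamma(Y),Y}-\ell_Y(Y)]\le K\gamma .
\]
Therefore
\begin{equation}\label{eq:frozen}
\bE\dist(a'_i,C_i(\xi))^2\to0,\qquad \beta':=\|P(w'-\varphi)\|_2\to0 .
\end{equation}
By Lemmas~\ref{l:stat} and~\ref{l:diff}, $H(x')/\gamma$ is uniformly integrable. Choose $m\to\infty$ so slowly that $m(\beta+\beta')\to0$ and $m^2\gamma/r_\gamma\to0$.

\emph{The sequence $(x_{km})_k$ is a block chain.} Put $\Gamma(x_0)=\bE[\frac1m\sum_{k=1}^mPw_k\,|\,x_0]$. Then $\|\Gamma\|_2\le\beta$. By the central limit theorem in the Wasserstein-2 distance, $-m^{-1/2}\sum_{k=1}^mP\varphi(\xi_k)$ can be coupled with $Z\sim\mathcal N(0,\Sigma)$, independently of $x_0$, with an error $o(1)$ in $L^2$. Hence $\|N\|_2\le o(1)+2\sqrt m\beta\to0$. Also $\bE W(u_0)\le\bE H(x_0)\le K\gamma$.

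It remains to bound $R\Gamma$. Let $\Gamma_1=\bE[Pw_1|x_0]$. For $p\in L_\gamma$, apply \eqref{eq:step} to $\hat p$ and use \eqref{eq:sharp}:
\[
\ps{\Gamma_1,p-u_0}\le K\gamma+\Lambda\|Q(\hat p-x_0)\|\le K(\gamma+H(x_0)).
\]
Stationarity gives $\bE\Gamma_1=0$ and $\bE\ps{\Gamma_1,u_0}\le K\gamma$. As in \eqref{eq:supp}, we get $\bE\|R\Gamma_1\|\le K\gamma$. Jensen's inequality and stationarity give the same bound for $\Gamma$.

\emph{Comparison.} Take any coupling of $x_0$ and $Y$. Draw $x'_0\sim\pi_Y$, and run the chain from $x_0$ and the frozen chain from $x'_0$ with the same fresh samples. In \eqref{eq:avg}, the $U$-component of $x_{k-1}-x'_{k-1}$ is $u_{k-1}-Y$. Replacing $u_{k-1}$ by $u_0$ costs at most $(\beta+\beta')K\gamma m=o(\gamma)$ in $L^1$. Conditioning on $(x_0,Y)$, we obtain
\[
\bE\,\ps{\Gamma(x_0)-A_\gamma(Y),u_0-Y}_-\le o(\gamma)+\bE\min\Big(\frac{\|\delta_0\|^2}{2\gamma m},\ 2\Lambda\|\delta_0\|\Big).
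\]
The variables $\|\delta_0\|/\gamma\le(H(x_0)+H(x'_0))/(\kappa\gamma)$ are uniformly integrable, and $m\to\infty$. So the right side is $o(\gamma)$. Proposition~\ref{p:comp} gives (a). It also gives (b), because $R^{-1}u_0$ and $R^{-1}Y$ are uniformly integrable by \eqref{eq:john}.

For (c), Lemma~\ref{l:stat} shows that the cluster points are carried by $\cS$. Along a subsequence, $R_\gamma\to R_0$, $o_\gamma\to o_0$, and $R_\gamma^{-1}Px$ converges in law to a variable $Y_*$ with a density. Since $L_\gamma\downarrow\cS$, we have $o_0+R_0\bB\subset\cS\subset o_0+dR_0\bB$. Hence the range of $R_0$ is $\Span\cS$. The limit of $\pi^\gamma$ is the law of $R_0Y_*$, which has a density on this range. \qed

\subsection{Conic objectives are universal}

\begin{lemma}\label{l:typ}
Let $u$ be uniform on $L_t$ and fix $\varrho>0$. As $t\to0$,
\[
\sup\big\{H^*(q)+\dist(q,C):\ q\in\partial H(x),\ \|x-\hat u\|\le\varrho t\big\}\to0\quad\text{in probability}.
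\]
\end{lemma}

\begin{proof}
Fix $\varrho'>\varrho$. By Lemma~\ref{l:geo}, with probability tending to one, the ball of $U$ with center $u$ and radius $\varrho't$ lies in $L_t$. On this event, let $\|x-\hat u\|\le\varrho t$, and let $e\in U$ with $\|e\|\le(\varrho'-\varrho)t$. Then $P(x+e)\in L_t$ and $\|Qx\|\le(\varrho+1/\kappa)t$. Hence $H(x+e)\le Kt$, with $K$ independent of $\varrho'$. As $H\ge0$, every $q\in\partial H(x)$ satisfies $\|Pq\|\le K/(\varrho'-\varrho)$.

Thus $Pq\to0$, uniformly in $x$ and $q$. Next, $H^*(q)\le\ps{q,x}\le\|Pq\|\|Px\|+\Lambda\|Qx\|\to0$. By compactness, $q$ approaches $\{H^*=0\}\cap V=C$.
\end{proof}

By the mean value theorem, the quotient in \eqref{eq:conic} is therefore at most $\sigma_C(v)+o(1)$ in probability. So only the lower bound in \eqref{eq:conic} has to be checked. The lemma also shows that adding a fixed vector of $U$ to $v$ changes the quotient by $o(1)$. Hence \eqref{eq:conic} extends to all $v\in\sX$.

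\begin{proof}[Proof of (i)$\Rightarrow$(ii) in Theorem~\ref{th:iff}]
Let $Y$, $x'$ and $\xi$ be as in \eqref{eq:frozen}. For $e\in\sX$, put
\[
\Phi_i(e)=\gamma^{-1}\big(h_i(\hat Y+\gamma e,\xi)-h_i(\hat Y,\xi)\big).
\]
We first show that
\begin{equation}\label{eq:blow}
\Phi_i(e)-\sigma_{C_i(\xi)}(e)\to0\quad\text{in }L^1 .
\end{equation}
Let $\psi_i$ be the least norm element of $\partial h_i(\hat Y+\gamma e,\xi)$, and let $q=\bE[\psi_1+\psi_2\,|\,Y]$. Then $q\in\partial H(\hat Y+\gamma e)$, and
\[
\bE[h_1^*(\psi_1)+h_2^*(\psi_2)\,|\,Y]=H^*(q)\le\Lambda\|\hat Y+\gamma e\| .
\]
The right side is uniformly integrable. By Lemma~\ref{l:typ} and \eqref{eq:transfer}, Lemma~\ref{l:face} applies. Since $\Phi_i(e)\le\ps{\psi_i,e}$, the positive part of the difference in \eqref{eq:blow} tends to zero in $L^1$.

On the other hand, \eqref{eq:conic}, applied at level $t\gamma$ in the direction $e/t$, and \eqref{eq:transfer} give $\bE[\Phi_1(e)+\Phi_2(e)]\to\sigma_C(e)$. Means of selections of $C_1+C_2$ lie in $D\cap V=C$, so $\sigma_C(e)\ge\bE[\sigma_{C_1(\xi)}(e)+\sigma_{C_2(\xi)}(e)]$. This proves \eqref{eq:blow}. Both functions in \eqref{eq:blow} are $M(\xi)$-Lipschitz, so the convergence is locally uniform in $e$, in probability.

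Let $y'_i$ be the proximal points computed from $(x',\xi)$, and put $e_i=(y'_i-\hat Y)/\gamma$. Since $\ell_Y$ is constant along $V$,
\[
\frac{\bE\,\varepsilon(Y)}\gamma=\frac{\bE[H(\hat Y)-\ell_Y(\hat Y)]}{\gamma}=\sum_{i=1}^2\bE\big[\ps{a'_i,e_i}-\Phi_i(e_i)\big].
\]
Each bracket lies between $0$ and $2M\|e_i\|$, and $\|e_i\|\le3M+2H(x')/(\kappa\gamma)$. The brackets are thus uniformly integrable, because $M(\xi)$ is independent of $x'$. Each is also at most
\[
\dist(a'_i,C_i(\xi))\,\|e_i\|+\sigma_{C_i(\xi)}(e_i)-\Phi_i(e_i),
\]
which tends to zero in probability by \eqref{eq:frozen} and \eqref{eq:blow}. Hence $\bE\,\varepsilon(Y)=o(\gamma)$.

By \eqref{eq:eps}, $\ps{A_\gamma(p)-\nabla W(p'),p-p'}\ge-\varepsilon(p)$ for all $p,p'$. Proposition~\ref{p:comp}, with $m=1$, therefore applies to the diffusions with drifts $A_\gamma$ and $\nabla W$. Together with Theorem~\ref{th:main} and uniform integrability, this proves (ii) and the last sentence of Theorem~\ref{th:iff}.
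\end{proof}

\subsection{Only conic objectives are universal}

\begin{proof}[Proof of Theorem~\ref{th:tilt}]
In this proof, the constants $K$ depend neither on $\gamma$ nor on $\eta$. Choose $\theta<1$ such that $\nu$ is carried by $\theta C$, and put $H_c=H-\ps{c,\cdot}$. By \eqref{eq:sharp}, $(1-\theta)H\le H_c\le KH$. Since $\nu$ is centered,
\begin{equation}\label{eq:equiv}
(1-\theta)W\le W_\nu\le W .
\end{equation}

The model is the following. With probability $\eta$, take $f=0$ and $g=H_c/\eta$, where $c\sim\nu$. Otherwise take $g=0$ and $f=(1-\eta)^{-1/2}\ps{\chi,\cdot}$, where $\chi$ is standard Gaussian on $U$. Then $F=0$, $G=H$ and $\Sigma=I$. By Theorem~\ref{th:main}, we may replace $\pi\circ P^{-1}$ by the law of $Y\sim\rho_\gamma[A_\gamma]$.

Put $\lambda=\gamma/\eta$. For $x\in p+V$, let $z=\prox_{\lambda H_c}(x)$ and $q=(x-z)/\lambda\in\partial H_c(z)$. The frozen chain moves to $p+Qz$ with probability $\eta$, and otherwise stays put. So if $x\sim\pi_p$ and $c\sim\nu$ are independent, then $Qz$ has the law of $Qx$, and $A_\gamma(p)=\bE Pq$. In particular $\|A_\gamma\|\le K$.

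\emph{A bound on the frozen chain.} The subgradient inequality gives
\[
2\lambda\big(H_c(z)-H_c(\hat p)\big)\le\|x-\hat p\|^2-\|z-\hat p\|^2 .
\]
Therefore either $\|Q(z-\hat p)\|\le\|Q(x-\hat p)\|$, or else $H_c(z)\le H_c(\hat p)$ and then $\|Qz\|\le KW(p)$. For a large constant $K$, the ball of $p+V$ with center $\hat p$ and radius $KW(p)$ is thus invariant and contains $p$. Hence it carries $\pi_p$, and
\[
\|Qq\|\le\omega(p):=K\min\big(1,\eta W(p)/\gamma\big).
\]

\emph{An approximate subgradient inequality.} Let $p'\in U$, and let $x'$ minimize $H_c$ on $p'+V$. Then $\|Qx'\|\le KW(p')$. Since $Pz=p-\lambda Pq$,
\[
W_c(p')\ge H_c(z)+\ps{q,x'-z}=H_c(z)+\lambda\|Pq\|^2+\ps{Pq,p'-p}+\ps{Qq,x'}-\ps{Qq,z}.
\]
We bound the terms on the right. First,
\[
H_c(z)+\lambda\|Pq\|^2\ge W_c(Pz)+\frac{\|Pz-p\|^2}{2\lambda}\ge W_c(p)-\frac\lambda2\|\nabla W_c(p)\|^2 .
\]
Second, $2\lambda\ps{Qq,z}\le\|Qx\|^2-\|Qz\|^2$, whose mean is zero. Put $\varepsilon'(p)=\frac\lambda2\int\|\nabla W_c(p)\|^2\nu(dc)$. Taking expectations,
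\begin{equation}\label{eq:tilt}
W_\nu(p')\ge W_\nu(p)+\ps{A_\gamma(p),p'-p}-\varepsilon'(p)-K\omega(p)W(p').
\end{equation}

For fixed $\eta$, we have $\bE\,\varepsilon'(Y)=o(\gamma)$. Indeed, if the ball with center $p$ and radius $\varrho\gamma$ lies in $L_{t\gamma}$, then $0\le W_c\le Kt\gamma$ on this ball, so that $\|\nabla W_c(p)\|\le Kt/\varrho$. By Lemmas~\ref{l:geo} and~\ref{l:diff}, the bounded variable $\nabla W_c(Y)$ thus tends to zero in probability.

\emph{Conclusion.} Suppose that the theorem fails. Then there is a sequence $(\eta,\gamma)\to(0,0)$ along which $\bE\,\varepsilon'(Y)=o(\gamma)$ and $\dc(\mathrm{law}(Y),\cG_\gamma(W_\nu))$ stays away from zero. We apply Proposition~\ref{p:comp} along this sequence, with $m=1$ and with $W_\nu$ in place of $W$. This is legitimate by \eqref{eq:equiv}.

Taking $p'=0$ in \eqref{eq:tilt} gives $\bE W_\nu(Y)\le K\gamma$. Taking the supremum over $\{W_\nu(p')\le\gamma\}$ gives $\bE\|RA_\gamma(Y)\|\le K\gamma$, as in \eqref{eq:supp}. So the diffusion with drift $A_\gamma$ yields a block chain, and the bounded variable $\omega(Y)$ tends to zero in probability. For any coupling of $Y$ with $Y'\sim\cG_\gamma(W_\nu)=\rho_\gamma[\nabla W_\nu]$, inequality \eqref{eq:tilt} gives
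\[
\ps{A_\gamma(Y)-\nabla W_\nu(Y'),Y-Y'}_-\le\varepsilon'(Y)+K\omega(Y)W(Y').
\]
The right side has mean $o(\gamma)$, because $W(Y')/\gamma$ is uniformly integrable. Proposition~\ref{p:comp} yields a contradiction.
\end{proof}

\begin{proof}[Proof of (ii)$\Rightarrow$(i) in Theorem~\ref{th:iff}]
Fix $\nu$ as in Theorem~\ref{th:tilt}. By that theorem and (ii), $\dc(\cG_\gamma(W),\cG_\gamma(W_\nu))\to0$. Both laws are log-concave. After the change of variables $R_\gamma^{-1}$ they are tight, and along subsequences they have a common limit with a density. Weak convergence of log-concave densities to a density implies convergence in total variation \cite[Prop.~2]{CS}. So the ratio of the two densities tends to one in $\cG_\gamma(W)$-probability. That is,
\begin{equation}\label{eq:const}
\frac{W-W_\nu}\gamma-k(\gamma)\to0,\qquad\text{where}\quad k(\gamma)=\frac12\log\frac{\int e^{-2W_\nu/\gamma}}{\int e^{-2W/\gamma}} .
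\end{equation}
By \eqref{eq:equiv} and the inequality $W((1-\theta)u)\le(1-\theta)W(u)$, we have $0\le k(\gamma)\le-\frac d2\log(1-\theta)$.

By \eqref{eq:john}, $\int e^{-2W/\gamma}\le K\vol L_\gamma$ and $\vol L_\gamma\le2^d\vol L_{\gamma/2}$. Hence the uniform law on $L_{\gamma/2}$ has a bounded density with respect to both $\cG_\gamma(W)$ and $\cG_{\gamma/2}(W)$. Under this law, \eqref{eq:const} therefore holds both for $\gamma$ and for $\gamma/2$. It follows that $k(\gamma/2)=2k(\gamma)+o(1)$. Since $k$ is bounded and nonnegative, $k(\gamma)\to0$. Consequently, $W(u)-W_\nu(u)=o(t)$ in probability for $u$ uniform on $L_t$.

Now
\[
W(u)-W_\nu(u)=\int\big(W(u)-\ps{c,\hat u}-W_c(u)\big)\,\nu(dc),
\]
and the integrand is nonnegative. So it is $o(t)$ in probability at each atom $c$ of $\nu$. For $v\in V$, this gives
\[
H(\hat u+tv)-H(\hat u)\ge W_c(u)+\ps{c,\hat u+tv}-W(u)=t\ps{c,v}-o(t).
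\]
Every $c\in\ri C$ is an atom of some centered, finitely supported law on $\ri C$. This proves the lower bound in \eqref{eq:conic}, which suffices.
\end{proof}

\section{Application to structured regularization}\label{sec:app}

The usual structured penalties satisfy the criterion of Theorem~\ref{th:iff}, with no nondegeneracy condition.

\begin{proposition}\label{p:struct}
Let $H$ be Lipschitz and coercive, with $d\ge1$. Assume that $H$ is the sum of a differentiable convex function, a finite polyhedral convex function, and finitely many Euclidean norms of affine maps. Then $H$ is conic.
\end{proposition}

\begin{proof}
For $u$ uniform on $L_t$, the vector $\nabla W(u)$ belongs to $U\cap\partial H(\hat u)$, so it tends to zero in probability by Lemma~\ref{l:typ}. It is therefore enough to prove the following claim: if $q_k\in\partial H(x_k)$ and $q_k\to0$, then $\partial H(x_k)$ contains a translate of $C$ by a vector tending to zero.

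Along a subsequence, $x_k$ converges to a minimizer, which we take as the origin. Near it, $H=H_1+\sum_{j\ge0}\sigma_{E_j}$. Here $H_1$ is of class $C^1$, $E_0$ is a polytope, and the other $E_j$ are possibly degenerate ellipsoids. The decompositions $-\nabla H_1(0)=\sum_jc_j$ with $c_j\in E_j$ form a convex set. Fix one in the relative interior of this set, and let
\[
\mathcal J=\{0\}\cup\{j\ge1:c_j\in\ri E_j\},\qquad E=\sum_{j\in\mathcal J}E_j,\qquad \bar c=\sum_{j\in\mathcal J}c_j .
\]
For $j\notin\mathcal J$, the point $c_j$ is extreme in $E_j$, so it is the same in all decompositions.

If $c$ and $-tc$ belong to $D$, a convex combination of their decompositions is a decomposition of $0$. Their components of index $j\notin\mathcal J$ thus equal $c_j$, and so $\bar c+c$ and $\bar c-tc$ belong to $E$. Hence every face of $E$ that contains $\bar c$ contains $\bar c+C$.

Write $q_k=\nabla H_1(x_k)+\bar c_k+\sum_{j\notin\mathcal J}c_{j,k}$, with $\bar c_k\in\partial\sigma_E(x_k)$ and $c_{j,k}\in\partial\sigma_{E_j}(x_k)$. By compactness, $c_{j,k}\to c_j$ and $\bar c_k\to\bar c$. By Hoffman's error bound, $E$ coincides near $\bar c$ with the polyhedron $E_0+\sum_{j\in\mathcal J\setminus\{0\}}\Span E_j$. For large $k$, the normal cone of $E$ at $\bar c_k$, which contains $x_k$, is thus included in the normal cone at $\bar c$. So the face $\partial\sigma_E(x_k)$ contains $\bar c$, hence $\bar c+C$. This proves the claim.
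\end{proof}

Consider the problem treated numerically in \cite{SBH}. There, $f$ is the hinge loss of a random labeled feature vector, and $G(x)=\sum_j\|x_{S_j}\|$ is an overlapping group lasso sampled one group at a time. Suppose that the groups cover all coordinates and that the features are square integrable. If the features have a density, $F$ is differentiable. If they take finitely many values, $F$ is polyhedral. In both cases, when $d\ge1$ and Assumption~\ref{a:noise} holds, the steady state along $U$ is asymptotically the Langevin law.

\paragraph{A group lasso with three scales.} On $\bR^4$, let
\[
F(x)=\sqrt{1+\|x\|^2}-1-x_1,\qquad G(x)=\|(x_1,x_2,x_3)\|+\|(x_3,x_4)\| .
\]
Take $f=F+\ps{\chi,\cdot}$ with $\chi\sim\mathcal N(0,\mathrm{diag}(1,2,1,1))$. Take for $g$ twice one of the two norms, chosen uniformly and independently of $\chi$. The minimizer is $0$, and strict complementarity fails there. One finds that $C$ is the unit disk of the coordinates $(x_3,x_4)$, that $\Sigma=2I$, and that
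\[
W(u)=\sqrt{1+\|u\|^2}-1+\|u\|-u_1 .
\]
In the variables $u=(\gamma^{1/2}a,\gamma^{3/4}b)$, the sets $L_\gamma$ are uniformly bounded. The function $W/\gamma$ tends to $a^2/2+b^2/(2a)$ for $a>0$, and to $+\infty$ for $a<0$. By Theorem~\ref{th:iff} and dominated convergence, in steady state $(\gamma^{-1/2}x_1,\gamma^{-3/4}x_2)$ converges to the law with density proportional to
\[
\exp\Big(-\frac{a^2}2-\frac{b^2}{2a}\Big)1_{\{a>0\}},
\]
while $x_3$ and $x_4$ are $O(\gamma)$. The stationary mean of $x_1$ is equivalent to $\sqrt{2\gamma}\,\Gamma(5/4)/\Gamma(3/4)$, where $\Gamma$ is now Euler's function. Averaging the iterates thus leaves a bias of order $\sqrt\gamma$.

\paragraph{The sampling scheme can decide which solution is found.} Near the segment $\cS=[1,2]\times\{(0,0)\}$ of $\bR^3$, let
\[
H(a,u,v)=\max(|v|,u^2/a)+u^2+\dist(a,[1,2]),
\]
and extend $H$ to a coercive Lipschitz convex function. Here $C$ is the segment $[-1,1]$ of the $v$-axis. If $\nu$ is uniform on $\{-c,c\}$ with $0\le c<1$, then near $\cS$,
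\[
W_\nu(a,u)=\Big(1+\frac{1-c}a\Big)u^2+\dist(a,[1,2]).
\]
As $\gamma\to0$, the law $\cG_\gamma(W_\nu)$ converges to the law on $\cS$ with density proportional to $(1+(1-c)/a)^{-1/2}$. Different values of $c$ give different laws. By Theorem~\ref{th:tilt}, there are thus two models with the same $F$, $G$ and $\Sigma$ whose invariant measures have no cluster point in common as $\gamma\to0$. No approximation based only on the objective and on the covariance $\Sigma$ can predict which solutions the algorithm returns.

\end{document}
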